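# Label Complexity of Active Boosted Learning with Monotone Stumps on Product Pools

Claude

*Autonomous unpublished manuscript*

## Abstract

The analysis of Active Boosted Learning (ActBoost) suggests that a sparse, large-margin boosted classifier can be learned from logarithmically many labels when the unlabeled pool is well connected. We determine how much of this is possible in a favorable case: the pool is a full product grid, the weak learners are the $N$ increasing decision stumps, and the labels come without noise from a $p$-sparse target with margin $\theta$ on the whole pool. When $p$ and the dimension are at least $\theta^{-1/2}$, the number of queries needed to recover every label is
$$\Theta\big(\min\{N,p,1/\theta\}\log N\big)+\exp\big(\Theta(1/\sqrt\theta)\big).$$
We also give upper and lower bounds with matching order in the exponent for smaller dimension and sparsity. The lower bounds hold for every randomized query strategy. The upper bounds are attained by a deterministic variant of query-by-boosting that knows $\theta$ and is initialized on an explicit seed set. Without the product structure, connected pools can require $(N/p)^{\Omega(p)}$ labels even at constant margin.

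## 1 Introduction

A pool-based active learner tries to infer the labels of many examples by asking for a few of them. [Trapeznikov et al., 2011] study this problem for boosted classifiers, which are weighted majority votes of $N$ weak learners. Their algorithm, ActBoost, bisects the volume of the feasible weight vectors. Their analysis assumes a $p$-sparse target with margin $\theta$ on the pool, a regularity condition on volumes, and two conditions from generalized binary search [Nowak, 2009], connectedness and small coherence. When these last two are as good as possible, their label bound is $O(p\log(N/\theta))$. Their guiding example is the family of increasing stumps on a line, and they note that its zero coherence persists in higher dimensions.

This paper asks how many labels that higher-dimensional example really requires. We take the pool to be a full grid in $d$ dimensions. It is connected in the strongest sense and has zero coherence, and the learner may query any combination of feature values.

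We show that the logarithmic dependence on $N$ is achievable, but the logarithmic dependence on $1/\theta$ is not. If $d,p\ge\theta^{-1/2}$, the margin costs $\exp(\Theta(\theta^{-1/2}))$ labels. If $1\ll d\ll\theta^{-1/2}$, and the sparsity and the side of the grid are at least $1/\theta$, it costs $(\theta d^2)^{-(1+o(1))d}$. In both cases this cost is *added* to the logarithmic cost of locating the thresholds. It follows that the guarantee stated for ActBoost cannot hold on product pools, for any query rule.

Most of the work lies in showing that the lower bound cannot be raised. A target can have about $1/\theta$ relevant stumps, and these can cut the pool into $2^{\Theta(1/\theta)}$ cells. We prove that the lexicographically first cell on which two large-margin classifiers disagree always belongs to a fixed set of $\exp(O(\theta^{-1/2}))$ cells. This set depends on the grid of cells and on $\theta$, but not on the weights.

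Label lower bounds for halfspaces on unfavorable pools go back to [Dasgupta, 2004]. Tight bounds on worst-case pools are now known for a single stump [Black et al., 2025] and for several classes of box partitions [Black et al., 2026]. These results do not treat votes of stumps on product pools.

The closest work concerns membership queries for halfspaces on $\{0,1\}^d$ with integer weights in $\{0,\dots,t\}$. For fixed $t$, [Abboud et al., 1999] prove a lower bound of order $d^t$, and [Abasi et al., 2014] give an adaptive algorithm with $d^{O(t)}$ queries. A margin controls the total weight, and a single weight may be comparable to the total. The bound $d^{O(t)}$ then gives nothing beyond exhaustive search. For integer weights of total $T$ on binary features, treating the heavy variables separately would point to $\exp(O(\sqrt T\log T))$. Our bound has no such logarithm, and it allows real weights and any number of thresholds per feature. We know of no earlier bound that is subexponential in $1/\theta$ in this setting.

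Several ingredients are borrowed. On binary features, our hard family is essentially the known perturbation of the majority function [Anthony et al., 1995, Abboud et al., 1999]. Its extension to grids resembles the adversary of [Erickson, 1999], with the margin now accounted for. One of the two conditions defining the seed set is a real-valued version of an inequality for minimal zero-sum sequences [Lambert, 1987, Sissokho, 2014]. We prove it by a greedy ordering that also appears in [Abasi et al., 2014]. The other condition uses a subset-sum growth step in the manner of [Erdős & Heilbronn, 1964]. Lexicographically extremal solutions have been used for subset sum by [Klein, 2022]. The algorithm finds relevant stumps by binary search as in [Blum et al., 1995], and updates weights multiplicatively as in [Littlestone, 1988].

Section 2 gives the model and the algorithm. Section 3 states the bounds, and Section 4 works out their consequences for ActBoost.

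## 2 Active Boosted Learning on Product Pools

The pool is $\mathcal X=\{0,\dots,n\}^d$, with $d\ge2$ and $n\ge1$. The weak learners are the $N=dn$ increasing stumps
$$h_{i,t}(x)=\begin{cases}+1,&x_i\ge t,\\-1,&x_i<t,\end{cases}\qquad 1\le i\le d,\quad 1\le t\le n.$$
A probability vector $q$ on the stumps has score $F_q(x)=\sum_hq_hh(x)$. Fix an integer $p\ge2$ and a number $0<\theta\le1/4$. We call $q$ a *target* if
$$\|q\|_0\le p\qquad\text{and}\qquad|F_q(x)|\ge\theta\ \text{ for all }x\in\mathcal X.\tag{1}$$
Querying $x$ returns $y(x)=\operatorname{sgn}F_q(x)$.

The *label complexity* $\Lambda$ is the least $L$ for which some randomized learner, given $p$ and $\theta$ and making at most $L$ queries, outputs all the labels correctly with probability at least $2/3$ for every target. Throughout, $\log$ is to base 2, and $C$ denotes an absolute constant that may change between occurrences.

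**Connectedness and Coherence:** A pool is *1-connected* if any two of its points are joined by a path in the pool on which each step changes at most one weak learner. Its *coherence* is
$$\rho^*=\min_\mu\sup_q\big|\mathbb E_{x\sim\mu}\operatorname{sgn}F_q(x)\big|,$$
where $\mu$ ranges over distributions on the pool. The grid is 1-connected. It has $\rho^*=0$, since every $q$ gives opposite labels to its least and greatest points.

**Cells:** A set $R$ of stumps cuts $\mathcal X$ into boxes, which we call cells. If $R$ uses $m$ features, with $k_1,\dots,k_m\ge1$ thresholds on them, the cells are indexed by
$$\Gamma=\Gamma_R=\prod_{i=1}^m\{0,\dots,k_i\}.$$
For $R=\emptyset$ there is one cell. We write $z^-$ and $z^+$ for the least and greatest pool points in cell $z$.

**The Seed Set:** For $W\ge1$, let $\Sigma(\Gamma,W)$ consist of the cells $z$ that satisfy both
$$|\{i\le t:z_i>0\}|\cdot|\{i>t:z_i<k_i\}|\le6W\qquad\text{for all }t,\tag{2}$$
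$$|\{i:\min(z_i,k_i-z_i)\ge2^{\ell-1}\}|\le28\,\ell\sqrt{W/2^\ell}\qquad\text{for all integers }\ell\ge1.\tag{3}$$
Condition (2) keeps $z$ close to a cell whose first coordinates are minimal and whose remaining coordinates are maximal. Condition (3) limits how many coordinates lie far from both ends of their range.

**Hypotheses:** Let $h_0\equiv-1$. For a probability vector $w$ on $R\cup\{h_0\}$, put
$$G_w=\frac\theta2\sum_{h\in R}h+\Big(1-\frac{\theta|R|}2\Big)\sum_{h\in R\cup\{h_0\}}w_hh.\tag{4}$$
This score is constant on each cell, so we also regard it as a function on $\Gamma_R$.

**Algorithm 1** Seeded Query-by-Boosting

```
INPUT: d, n, θ
R ← ∅,  W ← 8/θ
repeat                                          {exploration}
    label z⁻ and z⁺ for every z in Σ(Γ_R, W)
    if y(z⁻) ≠ y(z⁺) for one of these cells z then
        bisect an increasing path of unit steps from z⁻ to z⁺
            to find a step on which the label changes
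        add to R the stump that changes on that step
until R has not changed
w ← uniform vector on R ∪ {h₀}
loop                                            {boosting}
    c ← a cell with |G_w(c)| ≤ min |G_w| + θ/4
    if |G_w(c)| ≥ θ/2 then
        if sgn G_w(z) = y(z⁻) for all z in Σ(Γ_R, W) then stop
        c ← a cell of Σ(Γ_R, W) that G_w misclassifies
    y ← y(c⁻)
    w_h ← w_h (1 + θ y h(c⁻)/4) for all h;  normalize w
OUTPUT: sgn G_w
```

Labels are stored, so no point is queried twice.

### 2.1 Seeding vs. Initialization Bias

Query-by-boosting [Abe & Mamitsuka, 1998] labels the example on which the current vote is least decisive. [Trapeznikov et al., 2011] observe that a poor initial sample can make it overlook part of the decision boundary.

The second phase of Algorithm 1 requests new labels by the same principle, until its hypothesis has a margin on the whole pool. Such a hypothesis could be confident and still wrong. The seed set rules this out: we will show that a hypothesis of the form (4) that is confident everywhere and wrong somewhere is wrong on a seed.

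## 3 Theory

Proofs are collected in the supplementary section. We begin with a negative result, which shows why connectedness and coherence must be supplemented by further structure. It adds connecting points to an example of the type in [Dasgupta, 2004].

**Theorem 1.** *Let $p\ge3$ and $b\ge4$ be integers, and let $N=(p-2)b+2$. There is a 1-connected pool in $\{0,1\}^N$ with $\rho^*=0$ on which recovering all labels with probability $2/3$, for $p$-sparse targets with margin $1/5$ on that pool, requires at least $\frac23(b/4)^{(p-2)/2}-1$ queries.*

From now on the pool is the full grid. The bounds involve three integers:
$$s=\min\{N,\,p,\,\lfloor1/\theta\rfloor\},\qquad r=\min\{d,\,p,\,\lfloor\theta^{-1/2}\rfloor\},\qquad k=\Big\lfloor\min\Big\{n,\ \frac pr,\ \frac1{\theta r^2}\Big\}\Big\rfloor.\tag{5}$$
Note that $r\ge2$ and $k\ge1$. The first bounds the number of stumps that can affect a label. The other two describe the hard targets, which use $r$ features with about $k$ thresholds on each.

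### 3.1 Label Lower Bound

**Theorem 2.** *For increasing stumps on the product pool and targets satisfying (1),*
$$\Lambda\ \ge\ \max\left\{\frac s4\log\frac N{2s}-1,\ \ \frac{\max(2,k)^{r-1}}{6r}\right\}.$$

To see where (5) comes from, start with an almost unweighted vote of $rk$ stumps. We change the label of one boundary cell by adding a unit bump in each of its $r$ coordinates. The original vote must be scaled by about $r$ to keep the neighboring cells unchanged. The total weight becomes $r^2k$, so the margin is $1/(r^2k)$.

### 3.2 Where Two Classifiers First Disagree

Call $H(z)=\sum_iH_i(z_i)$ a *$W$-admissible* score on $\Gamma$ if
$$H_i(t)-H_i(t-1)\ge1\ \text{ for all }i\text{ and }1\le t\le k_i,\qquad\sum_i\big(H_i(k_i)-H_i(0)\big)\le W.$$
Call a cell $z$ *$W$-isolated* if some $W$-admissible $H$ satisfies $|H(c)-H(z)|\ge1$ for every cell $c$ that precedes $z$ lexicographically. The first lemma turns a question about two classifiers into a question about one score.

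**Lemma 1.** *Let $F$ and $G$ be $W$-admissible, with $|F|,|G|\ge1$ on $\Gamma$. If their signs differ somewhere, the lexicographically first cell where they differ is $W$-isolated.*

At an isolated cell, no way of lowering early coordinates can be canceled by raising later ones. When the total weight is small, this is a strong restriction.

**Lemma 2.** *Every $W$-isolated cell belongs to $\Sigma(\Gamma,W)$. Hence scores $F,G$ as in Lemma 1 that have the same signs on $\Sigma(\Gamma,W)$ have the same signs on $\Gamma$.*

**Lemma 3.** *Let $\Gamma$ have $m$ coordinates.*

1. *If $m\le W$, then $|\Sigma(\Gamma,W)|\le e^{C\sqrt W}$.*
2. *If $r,k$ are positive integers with $m\le r$ and $W\le16r^2k$, then $|\Sigma(\Gamma,W)|\le(Ck\log^3(2k))^r$.*

*In each case the set can be listed in time polynomial in the stated bound and the length of the description of $\Gamma$.*

### 3.3 Matching Upper Bound

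**Theorem 3.** *For increasing stumps on the product pool and every target satisfying (1), Algorithm 1 labels the whole pool correctly using at most*
$$s\lceil\log N\rceil+s\,\big(Ck\log^3(2k)\big)^r$$
*queries. Its number of arithmetic operations is polynomial in this bound, $N$ and $1/\theta$. It does not need to know $p$.*

The definitions in (5) give $s\le4r^2k$. Up to a constant factor, the second terms in Theorems 2 and 3 are therefore both $(k+1)^{\Theta(r)}$, for all values of the parameters. We record three cases. Each equality below stands for a lower and an upper bound of the displayed form, up to absolute constant factors.

**Corollary 1.** *For increasing stumps on the product pool:*

1. *If $d,p\ge\theta^{-1/2}$, then $\Lambda=\Theta(s\log N)+\exp(\Theta(\theta^{-1/2}))$.*
2. *If $n,p\ge1/\theta$, $d\to\infty$ and $\theta d^2\to0$, then $\Lambda=\Theta(\theta^{-1}\log N)+(\theta d^2)^{-(1+o(1))d}$.*
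3. *Let $T\ge9$ be an integer and $d\ge\sqrt T$. Unweighted majority votes of an odd number of at most $T$ stumps, with repetitions allowed, have label complexity $\Theta(\min\{T,N\}\log N)+\exp(\Theta(\sqrt T))$.*

The third statement needs no margin assumption, because an odd vote cannot tie. We do not determine the constant in the exponent in the first and third statements.

## 4 Examples

**Generalization Error:** Theorem 3 of [Trapeznikov et al., 2011] states that, on a random pool of size $B$, after
$$\frac{\log\binom Np+\log(1/f(\theta,p))}{\log(1/\lambda)}$$
labels every classifier in the sparse version space has error $O\big(\sqrt{\log B\log p/(\theta^2B)}\big)$, at fixed confidence. For a 1-connected pool with $\rho^*=0$ and $N\ge6$, their rate satisfies $\lambda\le3/4$. The quantity $f(\theta,p)$ is the least volume of an $\ell_1$ ball of radius $\theta/2$ in the sparse simplex. Shrinking a face by the factor $\theta/4$ shows that it is at least $(\theta/4)^{p-1}/(p-1)!$.

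Take $n=1$, $N=p=d$ and $\theta=d^{-2}$, and draw $B=5^d$ uniform points from $\{0,1\}^d$. For large $d$ they cover the cube with high probability, and the stated error is below $2^{-d}$. This would mean exact recovery from $O(d\log d)$ labels. Theorem 2 shows that $2^{d-1}/(6d)$ are needed.

Their regularity condition asks that deleting an $\eta$ fraction of the simplex preserve an $\alpha$ fraction of each disagreement volume. On a finite pool it holds with $\alpha=1/2$ once $\eta$ is small enough, and $\eta$ does not enter their bound. So either that theorem is false as stated, or its regularity condition must be read as excluding the cube.

**Version Spaces That Ignore the Margin:** Let the target be the majority of $d$ binary features, with $d\ge5$ odd, so that $p=d$ and $\theta=1/d$. The perturbations in the proof of Theorem 2, taken on all $d$ features, have smaller margin but still lie in ActBoost's version space. Each query removes at most one of them. Under any query rule, that version space needs $2^{\Omega(d)}$ labels to become unanimous. Algorithm 1 knows $\theta$ and stops after $2^{O(\sqrt d)}$ labels.

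**Negated Stumps:** The upper bound needs the direction of each feature to be fixed. If negations are allowed and $d=2$, the vote $\frac13(h_{2,1}+h_{1,t}-h_{1,t+1})$ is 3-sparse with margin $1/3$. It differs from $h_{2,1}$ only at the point $(t,0)$. This is the familiar search for a short interval, and it takes $\Omega(N)$ labels.

## Supplementary Section: Proofs

### Proof of Theorem 1

Let $j=p-2$. At most $2^jb^{j/2}$ words of $\{1,\dots,b\}^j$ agree with a given word in more than $j/2$ places. A greedy choice therefore gives $M\ge(b/4)^{j/2}$ words, any two of which agree in at most $j/2$ places. Split features $3,\dots,N$ into $j$ groups of size $b$, and view each word as a set $S$ containing one feature from each group.

The pool consists of the subcube $x_1=x_2=0$, the subcube $x_1=x_2=1$, and the $M$ bridge points $(1,0,\mathbf 1_S)$. Each bridge is adjacent to both subcubes, so the pool is 1-connected. It contains the all-zero and all-one points, so $\rho^*=0$.

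The target for $S$ puts weight $1/5$ on feature 1, weight $2/5$ on feature 2, and weight $2/(5j)$ on each feature of $S$. Its score is
$$\frac25x_1+\frac45x_2+\frac4{5j}\sum_{i\in S}x_i-1.$$
This is at most $-1/5$ on the first subcube and at least $1/5$ on the second. It equals $1/5$ on the bridge of $S$, and is at most $-1/5$ on every other bridge.

The learner must thus find one positive point among $M$. With its randomness fixed and $L$ queries, it succeeds for at most $L+1$ targets. Hence $L+1\ge2M/3$. ∎

### Proof of Theorem 2

**Representing scores.** Let $a$ be the largest odd integer with $a\le k$. Map $x$ to $c\in\{0,\dots,a\}^r$ by $c_i=\min(x_i,a)$ for $i\le r$, and write $\bar c_i=a-c_i$.

Suppose $G(c)=\sum_ig_i(c_i)$, where each $g_i$ is nondecreasing and $g_i(a-t)=-g_i(t)$. Then
$$G=\sum_{i=1}^r\sum_{t=1}^a\frac{g_i(t)-g_i(t-1)}2\,h_{i,t}.$$
The coefficients are nonnegative, they number $ra\le p$, and they sum to $G(a,\dots,a)$. Since $r^2a\le1/\theta$, normalizing gives a target whenever
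$$|G|\ge1\ \text{ everywhere}\qquad\text{and}\qquad G(a,\dots,a)\le r^2a.\tag{6}$$

**The hard family.** Let $\epsilon=1$ if $r$ is even and $\epsilon=0$ otherwise. Put
$$U(c)=\sum_{i=1}^r(2c_i-a)+\epsilon\operatorname{sgn}(2c_1-a),\qquad Z=\{c:U(c)=-1\}.$$
All values of $U$ are odd integers, and $U(a,\dots,a)\le ra+1\le r^2a$. So $U$ satisfies (6). For $z\in Z$ define
$$U_z(c)=(r-1)U(c)+\sum_{i=1}^r\big(\mathbb 1[c_i=z_i]-\mathbb 1[c_i=\bar z_i]\big).$$
Its summands are antisymmetric, and their increments are at least $2(r-1)-2\ge0$. There are three kinds of points with $U(c)<0$.

- If $c=z$, then $U_z(c)=1$, because $z_i\ne\bar z_i$ for every $i$.
- If $c\in Z\setminus\{z\}$, then $c$ and $z$ differ in at least two coordinates, because $U$ is strictly increasing in each. So $U_z(c)\le-(r-1)+(r-2)=-1$.
- If $U(c)\le-3$, then $U_z(c)\le-3(r-1)+r\le-1$.

By antisymmetry, $|U_z|\ge1$ everywhere, and the signs of $U_z$ and $U$ differ exactly at $z$ and $\bar z$. The total weight is
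$$U_z(a,\dots,a)=(r-1)(ra+\epsilon)+|\{i:z_i=a\}|-|\{i:z_i=0\}|.$$
For $a\ge3$ this is at most $r^2a-ra+2r-1\le r^2a$. For $a=1$ the last two terms sum to $\sum_i(2z_i-1)\le-1+\epsilon\le0$, so the total is at most $r^2-1$. Thus every $U_z$ satisfies (6).

**Size of the family.** The sum $\sum_i(2c_i-a)$ has $ra+1\le r(a+1)$ level sets, whose sizes are symmetric and unimodal. A central level therefore has at least $(a+1)^{r-1}/r$ points. For odd $r$, the set $Z$ is a central level. For even $r$, it contains the half of the zero level on which $2c_1<a$. Since $a+1\ge\max(2,k)$,
$$|Z|\ge\frac{\max(2,k)^{r-1}}{2r}.$$

**Indistinguishability.** Run a successful learner with budget $L$ on the target $U$. The pairs $\{z,\bar z\}$, $z\in Z$, are disjoint. So for some $z$, the probability that a query is mapped into $\{z,\bar z\}$ is at most $L/|Z|$. Outside this event, the runs on $U$ and $U_z$ with the same randomness have the same output, which is correct for at most one of them. Hence $4/3\le1+L/|Z|$, that is, $L\ge|Z|/3$. This proves the second bound.

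**Locating the thresholds.** The first bound is trivial unless $N\ge2s$, so assume this. Let $j=\lfloor s/4\rfloor$. Fix $j$ distinct stumps on the last $\lfloor d/2\rfloor$ features, which carry at least $N/3\ge j$ stumps. Choose any $j+1$ distinct stumps on the other features. The uniform vote of these $2j+1\le s$ stumps is a target.

Consider one of the $j+1$ chosen stumps, $h_{i,t}$, and suppose that $b\le j$ of the chosen stumps lie below it on feature $i$. The other features can be set so that exactly $j-b$ of their voters are positive. Moving $x_i$ from $t-1$ to $t$ then changes the label. Crossing the threshold of a stump outside the vote never changes it. Different choices therefore give different labelings, and their number is at least
$$\binom{\lceil N/2\rceil}{j+1}\ge\Big(\frac N{2s}\Big)^{s/4}.$$
With its randomness fixed, a learner has at most $2^L$ outputs. So $2^L\ge\frac23(N/2s)^{s/4}$. ∎

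### Proof of Lemma 1

Let $z$ be the first cell where the signs differ. Some convex combination $H$ of $F$ and $G$ has $H(z)=0$, and $H$ is $W$-admissible. At every earlier cell, $F$ and $G$ are both at least $1$ or both at most $-1$. So $|H|\ge1$ there. ∎

### Proof of Lemma 2

Let $H$ witness that $z$ is isolated, and put $\Delta_i=H_i(k_i)-H_i(0)$. Then $\Delta_i\ge k_i\ge1$ and $\sum_i\Delta_i\le W$. Among any $\nu$ coordinates, the $\lceil\nu/2\rceil$ with smallest $\Delta_i$ all have $\Delta_i\le2W/\nu$. We call them the *lighter half*. We call a collection of numbers *separated* if any two differ by at least 1.

A *move* replaces one coordinate $z_i$ by a smaller value (a down move) or a larger value (an up move). Its *size* is the absolute change in $H_i$, which lies in $[1,\Delta_i]$.

Suppose we select moves on distinct coordinates, with every down move to the left of every up move. For a set $E$ of selected moves, let $\sigma(E)$ be the change in $H$ when they are all applied. If $E$ contains a down move, the resulting cell precedes $z$, so $|\sigma(E)|\ge1$. If $E$ is nonempty and contains only up moves, then $\sigma(E)\ge1$. Since $\sigma$ is additive,
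$$|\sigma(E)-\sigma(E')|\ge1\qquad\text{whenever }E'\subsetneq E.\tag{7}$$

**Condition (2).** Let the two sets in (2) have sizes $\alpha,\beta\ge1$. Select a down move on each coordinate in the lighter half of the first set, and an up move on each coordinate in the lighter half of the second. Their sizes are at most $A=2W/\alpha$ and $B=2W/\beta$, respectively. Note that $A,B\ge2$.

Start with $E=\emptyset$. Add an unused down move if $\sigma(E)>0$, and an unused up move otherwise. Stop when either supply is exhausted. The values of $\sigma(E)$ stay in $(-A,B]$ and are separated by (7).

Every down move starts from a value in $(0,B]$. So if the down moves are exhausted, then $\alpha/2\le B+1\le3B/2$. Every up move starts from a value in $(-A,0]$. So if the up moves are exhausted, then $\beta/2\le3A/2$. Either inequality gives $\alpha\beta\le6W$.

**Condition (3).** Let $\kappa=2^{\ell-1}$, and let $\nu\ge1$ be the number of coordinates counted in (3). Each offers at least $\kappa$ moves in each direction, and the sizes of the moves in one direction are separated. In particular $W\ge2^\ell$, so (3) holds if $\nu<8\ell$.

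Assume $\nu\ge8\ell$, and put $g=\lfloor\nu/(8\ell)\rfloor\ge\nu/(16\ell)$. From the lighter half of these coordinates form, from left to right, $2g$ blocks of $2\ell$ coordinates each. We use down moves in the first $g$ blocks and up moves in the last $g$. The moves in any one block have total size at most $A=4\ell W/\nu$, and $A\ge4$.

*Claim.* In each block we can select one move per coordinate, together with a family of more than $\kappa/2$ proper subsets of these moves whose total sizes are separated.

Process the coordinates of the block in order, starting from the family $\{\emptyset\}$. Let $f$ be the current size of the family. If $f>\kappa/2+1$, select any move in the required direction and leave the family unchanged.

Otherwise consider $\kappa$ available moves. Say that a move of size $a$ *conflicts* with an ordered pair $(E,E')$ of members if
$$|\operatorname{size}(E)+a-\operatorname{size}(E')|<1.$$
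Since $a\ge1$, this requires $\operatorname{size}(E')>\operatorname{size}(E)$. There are $f(f-1)/2$ such pairs, and each conflicts with at most two moves. So some move has at most $f(f-1)/\kappa\le f/2$ conflicts. Select it. For each member $E$ that is not the first entry of one of its conflicts, add to the family the set consisting of $E$ and this move. The new family has separated sizes and at least $3f/2$ members.

Since $(3/2)^{2\ell}>2\kappa>\kappa/2+1$, the final family has more than $\kappa/2+1$ members. Removing the full set of moves, if it is present, proves the claim.

Now repeat the greedy walk with whole blocks. Add a down block when the current value is positive and an up block otherwise, until either supply is exhausted. At least $g$ blocks are used, and the values stay in $(-A,A]$.

Whenever a block is added to the current set $E$, record $\sigma(E\cup E')$ for every $E'$ in that block's family. These numbers lie between the values before and after the step, so they are in $(-A,A]$. Numbers recorded for one block are separated by the claim. A set recorded for an earlier block is strictly contained in every set recorded for a later block, so numbers from different blocks are separated by (7). Therefore
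$$\frac{\nu\kappa}{32\ell}\le\frac{g\kappa}2\le2A+1\le3A=\frac{12\ell W}\nu.$$
Thus $\nu^2\le768\,\ell^2W/2^\ell$, which implies (3).

The second sentence of the lemma now follows from Lemma 1. ∎

### Proof of Lemma 3

Describe $z\in\Sigma(\Gamma,W)$ by the two binary strings $(\mathbb 1[z_i>0])_i$ and $(\mathbb 1[z_i=k_i])_i$, together with its values on the *interior* coordinates, those with $0<z_i<k_i$.

For an interior coordinate, define $\ell_i\ge1$ by $2^{\ell_i-1}\le\min(z_i,k_i-z_i)<2^{\ell_i}$. Summing (3) over $\ell$ shows that $\sum_i\ell_i\le D$ for any integer
$$D\ \ge\ \sum_{\ell\ge1}\min\Big\{m,\ 28\,\ell\sqrt{W/2^\ell}\Big\}.\tag{8}$$
Given the strings, suppose there are $\nu$ interior coordinates. There are at most $\binom D\nu$ choices for the sequence $(\ell_i)$, and then at most $2^{\ell_i}$ choices for each $z_i$. So the interior values can be chosen in at most $\binom D\nu2^D$ ways.

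**Part 1.** The sum in (8) is $O(\sqrt W)$, so the interior values contribute at most $4^D=e^{O(\sqrt W)}$. It remains to count the strings.

Put $V=6W$ and $v=\lfloor\sqrt V\rfloor$. In either string, a one at position $i$ implies $z_i>0$, and a zero implies $z_i<k_i$. Let $\lambda_a$ be the number of zeros after the $a$-th one, with $\lambda_a=0$ if there are fewer than $a$ ones. The string is determined by its number of ones and the partition $\lambda_1\ge\lambda_2\ge\cdots$.

By (2), every square $(a,b)$ of the Young diagram of this partition has $ab\le V$. The diagram is therefore determined by its first $v$ rows and its first $v$ columns. The constraint is symmetric, so it suffices to count the rows.

Let $\delta_a=\lambda_a-\lambda_{a+1}$ for $a<v$, and let $\delta_v=\lambda_v$. Then
$$\sum_{a\le v}a^2\delta_a=\sum_{a\le v}(2a-1)\lambda_a\le2Vv.$$
Since $\sum_{a\le v}a^2\le Vv$, the disjoint unit cubes $\delta+[0,1)^v$ all lie in the simplex $\{\xi\ge0:\sum_aa^2\xi_a\le3Vv\}$. Its volume is
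$$\frac{(3Vv)^v}{(v!)^3}\le\Big(\frac{3e^3V}{v^2}\Big)^v\le(12e^3)^v.$$
Each string thus has at most $(m+1)(12e^3)^{2v}=e^{O(\sqrt W)}$ possibilities.

**Part 2.** The sum in (8) is at most $r\sum_\ell\min\{1,112\,\ell\sqrt{k/2^\ell}\}$. Let $\ell_0=\lceil\log(k\log^2(2k))\rceil$. In the latter sum, the terms with $\ell\le\ell_0$ contribute at most $\ell_0$. The others contribute
$$O\Big((\ell_0+1)\sqrt{k/2^{\ell_0}}\Big)=O\Big(\frac{\ell_0+1}{\log(2k)}\Big)=O(1).$$
We may therefore take $D=r(\ell_0+C_1)$ for an absolute positive integer $C_1$. Since $\nu\le r\le D$, we have $\binom D\nu\le(eD/r)^r$. There are at most $4^r$ pairs of strings, so
$$|\Sigma(\Gamma,W)|\le\big(4e(\ell_0+C_1)2^{\ell_0+C_1}\big)^r\le\big(Ck\log^3(2k)\big)^r.$$

In both parts we can list the descriptions just counted and keep the cells that satisfy (2) and (3). This gives the running time. ∎

### Proof of Theorem 3

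Let $q$ be the target and $W=8/\theta$.

**Exploration.** An increasing path in $\mathcal X$ has at most $N$ steps, so each bisection uses at most $\lceil\log N\rceil$ queries. The step it finds changes exactly one stump $h$. This stump is not in $R$, because the step lies within one cell. The score changes by $2q_h$ and changes sign, so $q_h\ge\theta$. Hence $|R|\le s$ throughout, and there are at most $s+1$ rounds. The first round always adds a stump.

Define $F^\pm(z)=F_q(z^\pm)$ on $\Gamma_R$. Both functions are additive, take values in $[-1,1]$, and have absolute value at least $\theta$. Raising a coordinate of $z$ by one switches on a stump of $R$ and switches off no stump, so all their increments are at least $2\theta$. Thus $4F^-/\theta$ and $4F^+/\theta$ are $W$-admissible and have absolute value at least 1.

When exploration ends, these two scores have the same signs on the seed set. By Lemma 2 they have the same signs on every cell. Since $F_q$ is nondecreasing, the label is then constant on each cell.

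**Correctness on stopping.** When the boosting loop stops, $|G_w|\ge\theta/4$ on every cell. By (4), $G_w$ takes values in $[-1,1]$ and has increments at least $\theta$. So $4G_w/\theta$ is $W$-admissible with absolute value at least 1. It agrees in sign with $4F^-/\theta$ on the seed set, and hence everywhere by Lemma 2. The output is correct.

**Number of updates.** For $h\in R$, let $2v_h\ge2\theta$ be the increment of $F^-$ across $h$. Since $F^-=-1$ on the least cell and $F^-\le1$ on the greatest,
$$F^-=\sum_{h\in R}v_hh+\Big(1-\sum_{h\in R}v_h\Big)h_0,\qquad\sum_{h\in R}v_h\le1.$$
As $v_h\ge\theta/2$, we have $F^-=G_{w^*}$ for some probability vector $w^*$.

At every update, $yG_w(c)<\theta/2$ and $yG_{w^*}(c)\ge\theta$. Put $\gamma_h=yh(c^-)\in\{\pm1\}$. The factor $1-\theta|R|/2$ in (4) lies in $[1/2,1]$, so $\gamma^T(w^*-w)\ge\theta/2$.

The relative entropy $\sum_hw^*_h\ln(w^*_h/w_h)$ is nonnegative and starts at no more than $\ln(s+1)$. With $\eta=\theta/4$, an update decreases it by
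$$\sum_hw_h^*\ln(1+\eta\gamma_h)-\ln(1+\eta\gamma^Tw)\ \ge\ \eta\,\gamma^T(w^*-w)-\eta^2\ \ge\ \frac{\theta^2}{16}.$$
There are therefore at most $16\theta^{-2}\ln(s+1)$ updates, each using at most one new label.

**Number of labels.** Every grid $\Gamma_R$ that occurs has $m\le\min(d,s)\le W$ coordinates. At least one of the following cases holds.

1. $r=\lfloor\theta^{-1/2}\rfloor$. Then $1/\theta\le4r^2$, and part 1 of Lemma 3 bounds each seed set by $C^r$.
2. $r=\min(d,p)$ and $k=\lfloor1/(\theta r^2)\rfloor$. Then $m\le r$ and $1/\theta\le2r^2k$. Part 2 of Lemma 3 bounds each seed set by $(Ck\log^3(2k))^r$.
3. $r=\min(d,p)$ and $k\in\{n,\lfloor p/r\rfloor\}$. Then $m\le r$, and the AM–GM inequality gives $|\Gamma_R|\le\min\{n+1,\,1+p/r\}^r\le(k+2)^r$.

In the first two cases the boosting phase uses at most $256r^4k^2\ln(s+1)\le s(Ck)^r$ labels, since $r\ge2$. In the third it uses at most $|\Gamma_R|$. Exploration uses two labels per seed in each of at most $s+1$ rounds, and at most $s$ bisections. Adding these gives the stated bound.

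**Running time.** The seed sets are listed by Lemma 3, or by scanning $\Gamma_R$ in the third case. To find a nearly least decisive cell, write $G_w$ as a sum of $m$ univariate terms, absorbing the constant into the first. Round each term to the nearest multiple of $\theta/(4m)$. The total error is at most $\theta/8$, and the rounded partial sums take $O(m/\theta)$ values. Dynamic programming finds a cell minimizing the absolute rounded score, and this cell minimizes $|G_w|$ to within $\theta/4$. ∎

### Proof of Corollary 1

In part 1, $r=\lfloor\theta^{-1/2}\rfloor$, $k\le2$ and $s\le4r^2$. In part 2, eventually $r=d$, $k=\lfloor1/(\theta d^2)\rfloor\to\infty$ and $s=\lfloor1/\theta\rfloor\le2d^2k$. Substituting in Theorems 2 and 3 gives the upper bounds and the second terms of the lower bounds.

In both parts $s\log(2s)=O(\max(2,k)^{r-1}/r)$. The two bounds of Theorem 2 then give
$$s\log N=s\log\frac N{2s}+s\log(2s)=O(\Lambda).$$

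In part 3, every vote is a target with $p=T$ and $\theta=1/T$, so part 1 gives the upper bound. For the lower bound, use the hard family from the proof of Theorem 2 with $a=1$ and with $r$ the largest odd integer not exceeding $\sqrt T$. Then $U$ is a vote of $r$ stumps. Each $U_z$ has integer weights in $\{r-2,r\}$, with odd total $r(r-1)-1\le T$. The family used for the first bound of Theorem 2 also consists of odd votes of at most $T$ stumps. Both lower bounds therefore apply to this class, and they combine as in part 1. ∎
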